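\documentclass[10pt, twocolumn]{IEEEtran}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{cite}
\usepackage{enumerate}
\usepackage[colorlinks, citecolor=blue, linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title{A Short Proof of Exact Sparse Recovery Using Multiple Orthogonal Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
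\maketitle

\begin{abstract}
Multiple orthogonal least squares (MOLS) reconstructs a sparse signal from
linear measurements by adding $L$ indices at a time to an estimate of its
support. Wang and Li proved that, for a measurement matrix with unit-norm
columns, $K$ iterations recover every $K$-sparse signal when the restricted
isometry constants satisfy
$\delta_{LK} < \frac{\sqrt L}{\sqrt K + 2\sqrt L}$ for $L>1$, or
$\delta_{K+1} < \frac{1}{\sqrt K + 2}$ for $L=1$.
We give a short, self-contained proof of this theorem. One estimate for one
Gram matrix covers every iteration and every $L$, and no isometry property of
a projected matrix is needed. The proof does not use the normalization of the
columns. One further line of algebra raises the threshold to
$\frac{\sqrt L}{\sqrt K + \sqrt L}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Sparse recovery asks for a vector $\bx \in \mathbb{R}^n$ with at most $K$
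nonzero entries, given a matrix $\bPhi \in \mathbb{R}^{m \times n}$ with
$m<n$ and the measurements
\begin{equation}
  \by = \bPhi \bx .
\end{equation}
Greedy methods build the support of $\bx$ in stages. Orthogonal matching
pursuit (OMP) ranks the columns of $\bPhi$ by their correlation with the
current residual and takes the best one, and generalized OMP
(gOMP)~\cite{gomp} takes the best $L$. Orthogonal least squares
(OLS)~\cite{ols} instead ranks a column by the residual that would remain
after adding it. The MOLS algorithm of Wang and Li~\cite{WL}, recalled in
Table~\ref{tab:mols}, takes the best $L$ columns in this second ranking.

The main theorem of~\cite{WL} guarantees exact recovery with MOLS under the
restricted isometry property (RIP). Its constants have since been improved for
matrices with unit-norm columns. For OLS, Wen, Wang and Zhang~\cite{WWZ}
obtained the condition $\delta_{K+1} < 1/\sqrt{K+1}$, and Kim, Wang and
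Shim~\cite{KWS} found the optimal threshold, which is $1/\sqrt K$ when
$K \geq 4$. For general $L$, Kim and Shim~\cite{KS} obtained
\begin{equation}\label{eq:KS}
  \delta_{LK-L+2} < \sqrt{\frac{L}{K+2L-1}} .
\end{equation}
The theorem also follows from the analysis of joint sparse recovery by Kim,
Wang, Nguyen and Shim~\cite{KWNS}, specialized to one measurement vector.

\begin{table}[t]
\centering
\caption{MOLS~\cite{WL} for Noiseless Measurements}\label{tab:mols}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}lp{0.76\columnwidth}@{}}
\hline
\textbf{Input} & $\bPhi$, $\by$, $K$, and an integer
  $1 \leq L \leq \min\{K, m/K\}$. \\
\textbf{Initialize} & $\cT^0 = \emptyset$, $\bx^0 = \mathbf{0}$,
  $\br^0 = \by$. \\
\textbf{For} & $k = 1, \dots, K$: \\
 & \emph{Identify} a set $\cS^k$ of $L$ indices $i \notin \cT^{k-1}$ with the
   smallest values of $\|\bP^\bot_{\cT^{k-1} \cup \{i\}} \by\|_2$, breaking
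   ties arbitrarily. \\
 & \emph{Enlarge} the support to $\cT^k = \cT^{k-1} \cup \cS^k$. \\
 & \emph{Estimate} $\bx^k$ by minimizing $\|\by - \bPhi \bv\|_2$ over $\bv$
   supported in $\cT^k$. \\
 & \emph{Update} the residual to $\br^k = \by - \bPhi \bx^k$. \\
\textbf{Output} & The least squares estimate $\hat{\bx}$ on a set $\hat{\cT}$
  indexing $K$ entries of $\bx^K$ of largest magnitude. \\
\hline
\end{tabular}
\end{table}

Our aim is a simpler proof. The paper makes two contributions.
\begin{enumerate}[i)]
\item We prove \cite[Theorem~1]{WL}, with its constants and RIP orders,
directly from the definition of the RIP. The proof consists of
Section~\ref{sec:proof} and the few lines of Appendix~\ref{app:obs}. It
invokes no earlier result on sparse recovery, and it applies whether or not
the columns are normalized.

\item We show that the same argument yields the weaker sufficient condition
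$\delta_{LK-L+2} < \sqrt L/(\sqrt K + \sqrt L)$ for selecting the whole
support, again without normalization. For unit-norm columns it yields a
condition close to~\eqref{eq:KS}.
\end{enumerate}

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:obs} compares
the two rankings described above. Section~\ref{sec:exact} contains the
recovery theorem, its proof and the sharper conditions.
Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

We write $\cT$ for the support of $\bx$ and $\phi_i$ for the $i$-th column of
$\bPhi$. A prime denotes transposition. For an index set $\cS$, the subvector
$\bv_\cS$ and the submatrix $\bPhi_\cS$ keep the entries and the columns
indexed by $\cS$. The orthogonal projection onto the column space of
$\bPhi_\cS$ is $\bP_\cS$, with $\bP_\emptyset = \mathbf{0}$, and
$\bP^\bot_\cS = \mathbf{I} - \bP_\cS$. Thus
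$\br^k = \bP^\bot_{\cT^k} \by$. Columns are not assumed to have unit norm
unless we say so.

\subsection{Definition of the RIP}

\begin{definition}[RIP~\cite{CT}]
The isometry constant $\delta_N$ of $\bPhi$ is the least $\delta \geq 0$ such
that
\begin{equation}\label{eq:rip}
  (1-\delta) \|\bv\|_2^2 \leq \|\bPhi \bv\|_2^2 \leq (1+\delta) \|\bv\|_2^2
\end{equation}
whenever $\bv$ has at most $N$ nonzero entries.
\end{definition}

Clearly $\delta_N$ is nondecreasing in $N$, and any $N$ columns are linearly
independent if $\delta_N < 1$. For $|\cA| \leq N$, \eqref{eq:rip} places the
eigenvalues of the symmetric matrix $\bPhi_\cA' \bPhi_\cA - \mathbf{I}$ in
$[-\delta_N, \delta_N]$. Hence every $\bz$ supported in $\cA$ satisfies
\begin{equation}\label{eq:gram}
  \|(\bPhi' \bPhi \bz - \bz)_\cA\|_2 \leq \delta_N \|\bz\|_2 .
\end{equation}

\section{Observation}\label{sec:obs}

We need one fact about the identification step: if MOLS prefers column $j$ to
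column $i$, then column $j$ is almost as correlated with the residual as
column $i$, or more so.

\begin{proposition}\label{prop:obs}
Let $\delta = \delta_N < 1$, let $|\cS| < N$, and put
$\bg = \bPhi' \bP^\bot_\cS \by$. If $i, j \notin \cS$ and
$\|\bP^\bot_{\cS \cup \{j\}} \by\|_2 \leq \|\bP^\bot_{\cS \cup \{i\}} \by\|_2$,
then
\begin{equation}\label{eq:weak}
  |g_j| \geq \sqrt{\frac{1-\delta}{1+\delta}}\, |g_i| \geq (1-\delta) |g_i| .
\end{equation}
\end{proposition}

Appendix~\ref{app:obs} deduces this from the Pythagorean theorem. The identity
used there is classical~\cite{RL} and also underlies
\cite[Proposition~1]{WL}. The idea of treating OLS as a weak form of OMP
appears in the work of Foucart~\cite{Foucart}.

\section{Exact Sparse Recovery with MOLS}\label{sec:exact}

\subsection{Main Result}

The following is \cite[Theorem~1]{WL}, without that paper's standing
assumption of unit-norm columns.\footnote{The loop in~\cite{WL} has a residual
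tolerance $\epsilon$. Table~\ref{tab:mols} is the noiseless setting
$\epsilon = 0$. The end of the proof shows that one may also stop as soon as
the residual vanishes.}

\begin{theorem}\label{thm:main}
Let $1 \leq L \leq \min\{K, m/K\}$, and suppose that
$\bPhi \in \mathbb{R}^{m \times n}$ satisfies
\begin{equation}\label{eq:hyp}
  \begin{cases}
    \delta_{LK} < \frac{\sqrt L}{\sqrt K + 2 \sqrt L} & \text{if } L > 1,\\[1mm]
    \delta_{K+1} < \frac{1}{\sqrt K + 2} & \text{if } L = 1.
  \end{cases}
\end{equation}
Then, for every $K$-sparse $\bx$, MOLS applied to $\by = \bPhi \bx$ returns
$\hat{\bx} = \bx$ after at most $K$ iterations.
\end{theorem}

The proof in~\cite{WL} bounds the scores of correct and incorrect indices
separately, in terms of the missing coefficients $\bx_{\cT \setminus \cT^k}$.
The residual is the image of these coefficients under the projected matrix
$\bP^\bot_{\cT^k} \bPhi$, so the proof needs eigenvalue bounds for that matrix
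and estimates of pseudoinverses. The later proofs in~\cite{WWZ,KWS,KWNS} also
rest on isometry lemmas for the projected matrix. Among these,
only~\cite{KWNS} covers $L>1$. It uses in addition an angle bound and a
cross-correlation bound for projected columns, and it treats the last
iteration separately. Two choices let us avoid all of this.

First, we measure correlations against the whole error $\bx - \bx^k$, whose
image under $\bPhi$ itself is the residual. Satpathi, Das and
Chakraborty~\cite[Theorem~2]{SDC} did this for gOMP, and theirs is the earlier
argument closest to ours. The same representation serves in~\cite{WL} to bound
the rate of convergence, and the view of the correlations as a perturbed copy
of the unrecovered signal is used in~\cite{DW}.
Proposition~\ref{prop:obs} makes this approach available for MOLS.

Second, the argument of~\cite[Theorem~2]{SDC} involves up to $LK+1$ columns at
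once, which is one more than~\eqref{eq:hyp} controls when $L>1$. We therefore
never compare the missing indices with a larger number of incorrect ones.
This costs nothing in the constant, lowers the order to $LK-L+2$, and lets one
computation cover all iterations and all $L$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Put $N = LK - L + 2$ and $\delta = \delta_N$. Since $N = K+1$ for $L = 1$ and
$N \leq LK$ for $L > 1$, hypothesis~\eqref{eq:hyp} gives
\begin{equation}\label{eq:hyp2}
  \delta < (1 - 2\delta) \sqrt{L/K} .
\end{equation}
Say that iteration $k+1$ \emph{fails} if $\cT \not\subseteq \cT^k$ and
$\cS^{k+1} \cap \cT = \emptyset$. Suppose that some iteration fails, and let
$k+1$ be the first one.

\subsubsection{Choice of columns}
Let $\cU = \cT \setminus \cT^k$ and $u = |\cU|$. Each earlier iteration found
a new index of $\cT$, so $1 \leq u \leq K - k$. Let $\cW$ consist of any
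$w = \min\{L, u\}$ indices of $\cS^{k+1}$. Then $w/u \geq L/K$, because
$u \leq K$ and $L \leq K$. The disjoint union
$\cA = \cT^k \cup \cU \cup \cW$ has size
\begin{align}
  |\cA| &\leq L(K-u) + u + w \nonumber\\
        &= N - (L-1)(u-1) + (w-1) \leq N, \label{eq:count}
\end{align}
since the minimum $w-1$ of the nonnegative integers $L-1$ and $u-1$ is at most
their product.

\subsubsection{Success of every iteration}
The error $\bz = \bx - \bx^k$ is supported in $\cT^k \cup \cU$, and it is
nonzero because $\bz_\cU = \bx_\cU$. The correlation vector
$\bg = \bPhi' \br^k = \bPhi' \bPhi \bz$ vanishes on $\cT^k$, because
$\br^k = \bP^\bot_{\cT^k} \by$. Put
\[
  a = \|\bg_\cU\|_2 / \|\bz\|_2, \qquad b = \|\bg_\cW\|_2 / \|\bz\|_2 .
\]
On $\cW$ the vector $\bg - \bz$ has norm $b \|\bz\|_2$. On $\cT^k \cup \cU$ it
has norm at least $|1-a| \, \|\bz\|_2$, by the triangle inequality.
So~\eqref{eq:gram} gives
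\begin{equation}\label{eq:disc}
  (1-a)^2 + b^2 \leq \delta^2 .
\end{equation}
In particular, $a \geq 1 - \delta$ and $b \leq \delta$.

On the other hand, MOLS selected every $j \in \cW$ and no $i \in \cU$. By
Proposition~\ref{prop:obs} with $\cS = \cT^k$, each such pair satisfies
$g_j^2 \geq (1-\delta)^2 g_i^2$. Averaging over the pairs gives
$b^2/w \geq (1-\delta)^2 a^2/u$. Therefore
\begin{equation}\label{eq:chain}
  \delta \geq b \geq (1-\delta)\, a \sqrt{w/u} \geq (1-\delta)^2 \sqrt{L/K} .
\end{equation}
As $(1-\delta)^2 \geq 1 - 2\delta$, this contradicts~\eqref{eq:hyp2}.

\subsubsection{Exact output}
No iteration fails, so $|\cT \setminus \cT^k| \leq K - k$ for all $k \leq K$.
In particular $\cT \subseteq \cT^K$, and so $\br^K = \mathbf{0}$. Let
$k \leq K$ be any index with $\br^k = \bPhi(\bx - \bx^k) = \mathbf{0}$. The
vector $\bx - \bx^k$ has at most $Lk + K - k \leq LK$ nonzero entries and
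$\delta_{LK} < 1$, so $\bx^k = \bx$. The set $\hat{\cT}$ indexing its $K$
largest entries then contains $\cT$, and least squares on these $K$
independent columns returns $\hat{\bx} = \bx$. \hfill$\blacksquare$

\subsection{Sharper Conditions}

Inequality~\eqref{eq:disc} confines $(a,b)$ to a disc, and the proof used only
the square around that disc. Using the tangent to the disc from the origin
gives better constants.

\begin{theorem}\label{thm:sharp}
Let $1 \leq L \leq \min\{K, m/K\}$ and $\delta = \delta_{LK-L+2}$. Suppose
that either
\begin{enumerate}[i)]
\item $\delta < \sqrt L / (\sqrt K + \sqrt L)$, or
\item $\bPhi$ has unit-norm columns and $\delta < (1 - \delta^2) \sqrt{L/K}$.
\end{enumerate}
Then $\cT \subseteq \cT^K$ for every $K$-sparse $\bx$. If moreover
$\delta_{LK} < 1$, then $\hat{\bx} = \bx$.
\end{theorem}

We prove this in Appendix~\ref{app:sharp}. The assumption $\delta_{LK} < 1$
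only makes the last least squares problem uniquely solvable. For $L = 1$,
part~i) reads $\delta_{K+1} < 1/(\sqrt K + 1)$, whereas
\cite[Corollary~2]{WWZ} requires $\delta_{K+1} < 1/(2\sqrt{K+1} + 1)$ when the
columns are not normalized. The inequality in part~ii) holds whenever
$\delta < \sqrt{L/(K+2L)}$, which is close to~\eqref{eq:KS}. We do not claim
that either condition is optimal.

\section{Conclusion}\label{sec:concl}

The recovery theorem of Wang and Li comes down to the chain~\eqref{eq:chain}.
One factor $1-\delta$ there is the cost of ranking columns by the OLS rule,
and the other is the lower isometry bound. Together they account for the
constant $2$ in~\eqref{eq:hyp}. The argument needs no normalization of the
columns and no separate treatment of the first iteration, the last iteration
or the case $L = 1$. We have considered exact recovery only, and have not
revisited the results of~\cite{WL} on noise and on the rate of convergence.

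\appendices
\numberwithin{equation}{section}

\section{Proof of Proposition~\ref{prop:obs}}\label{app:obs}

For $i \notin \cS$ let $\bq_i = \bP^\bot_\cS \phi_i$. Then
$\bq_i = \bPhi \bv$ for some $\bv$ supported in $\cS \cup \{i\}$ with
$v_i = 1$, so~\eqref{eq:rip} gives
\begin{equation}\label{eq:q}
  1 - \delta \leq \|\bq_i\|_2^2 \leq \|\phi_i\|_2^2 \leq 1 + \delta .
\end{equation}
Adding $i$ to $\cS$ extends the column space by the orthogonal direction
$\bq_i$, and $\langle \bq_i, \by \rangle = g_i$. Hence
\[
  \|\bP^\bot_{\cS \cup \{i\}} \by\|_2^2
  = \|\bP^\bot_\cS \by\|_2^2 - g_i^2 / \|\bq_i\|_2^2 .
\]
The same statements hold for $j$, so the hypothesis means that
\begin{equation}\label{eq:score}
  g_j^2 / \|\bq_j\|_2^2 \geq g_i^2 / \|\bq_i\|_2^2 .
\end{equation}
With~\eqref{eq:q}, this gives the first inequality in~\eqref{eq:weak}. The
second follows from $1/(1+\delta) \geq 1 - \delta$. \hfill$\blacksquare$

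\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Either hypothesis implies $\delta < 1$, which is all that
Section~\ref{sec:proof} needs to reach~\eqref{eq:disc} at a first failing
iteration. We keep the notation used there. By~\eqref{eq:disc},
\begin{align*}
  (1-\delta^2) b^2 &\leq (1-\delta^2) \big(\delta^2 - (1-a)^2\big) \\
  &= \delta^2 a^2 - (a - 1 + \delta^2)^2 \leq \delta^2 a^2 .
\end{align*}
Suppose that $\theta > 0$ and $g_j^2 \geq \theta g_i^2$ for all $i \in \cU$
and $j \in \cW$. Averaging gives $b^2 \geq \theta a^2 L/K$. Since
$a \geq 1 - \delta > 0$, we obtain\footnote{The tangent bound is a form of the
classical Kantorovich inequality. For gOMP one can take $\theta = 1$, and
\eqref{eq:theta} then gives the threshold $\sqrt{L/(K+L)}$ known
from~\cite{WZLT,CG}.}
\begin{equation}\label{eq:theta}
  \delta^2 \geq \theta (1 - \delta^2) L/K .
\end{equation}

{\it 1) Arbitrary columns}: Proposition~\ref{prop:obs} allows
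$\theta = (1-\delta)/(1+\delta)$. Then~\eqref{eq:theta} becomes
$\delta \geq (1-\delta)\sqrt{L/K}$, contradicting~i).

{\it 2) Unit-norm columns}: Take $\cS = \cT^k$ and $j \in \cW$. We claim that
$c = \|\bP_\cS \phi_j\|_2$ is at most $\delta$. This is \cite[Lemma~3]{WWZ},
which rests on~\cite{CW}, and it can be checked as follows. Assume $c > 0$,
and choose $\bv$ supported in $\cS$ with $\bPhi \bv = \bP_\cS \phi_j / c$. Let
$\be_j$ be the $j$-th coordinate vector. The two vectors $\be_j \pm \bv$ have
the same norm, and $\|\bPhi(\be_j \pm \bv)\|_2^2 = 2 \pm 2c$.
So~\eqref{eq:rip} gives $(1-\delta)(1+c) \leq (1+\delta)(1-c)$, that is,
$c \leq \delta$.

Thus $\|\bq_j\|_2^2 \geq 1 - \delta^2$, while $\|\bq_i\|_2^2 \leq 1$.
By~\eqref{eq:score} we may take $\theta = 1 - \delta^2$.
Then~\eqref{eq:theta} becomes $\delta \geq (1-\delta^2)\sqrt{L/K}$,
contradicting~ii).

In both cases no iteration fails, so $\cT \subseteq \cT^K$. If
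$\delta_{LK} < 1$, the last step of Section~\ref{sec:proof} gives
$\hat{\bx} = \bx$. \hfill$\blacksquare$

\end{document}
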